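# Optimal Global Rates for Sequential Quadratically Constrained Quadratic Programming under Bounded or Polynomial-Like Variation of Curvature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies the worst-case complexity of feasible smooth convex programs over a compact set. The numbers of variables and constraints are unrestricted, and curvature is controlled for each function separately. If each Hessian lies within a factor $K$ of its own known matrix, a Sequential Quadratically Constrained Quadratic Programming (SQCQP) method reduces the residual by the factor $(1-1/K)^T$ in $T$ rounds of evaluations. If each Hessian merely varies by at most a factor $K$, the factor is $(1-1/K^2)^T$. We prove that both factors are exactly optimal, even among randomized methods that use derivatives of all orders at many points per round. In particular, polynomially many constraints make Nesterov acceleration impossible.

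We also treat convex polynomials of fixed even degree $p\ge4$, each nonlinear in at most $r$ directions. For these we construct quadratic cuts with which $O(r^{(p-2)/(2p-2)}\log(1/\varepsilon))$ subproblems reduce the residual by the factor $\varepsilon$, whatever the coefficients and the number of constraints. The bound extends to functions whose Hessians lie within a fixed factor $K>1$ of a matrix polynomial of degree $p-2$, and on this larger class the exponent is optimal. No constraint qualification is needed.

## 1 Introduction

This paper asks how fast a smooth convex program with many nonlinear constraints can be solved. For three classes of programs, we show that the answer is given by a *Sequential Quadratically Constrained Quadratic Programming* (SQCQP) method. Our starting point is the method of Fukushima, Luo and Tseng [12]. Its subproblem replaces each constraint by a Taylor cut whose quadratic term carries a weight $\alpha_i\in[0,1]$, chosen to keep the subproblem feasible. The analysis in [12] uses a Slater point and gives a local rate but no global one. It also leaves open how the method compares with others.

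We measure progress by the residual, which is the larger of the objective gap and the constraint violation. We measure cost by the number of successive rounds in which the functions are evaluated. There are three main results.

First, suppose that the $i$th Hessian lies between $Q_i$ and $KQ_i$, where $Q_i$ is known. An SQCQP method then has the rate $1-1/K$. Every Lagrangian of such a program can be minimized at the accelerated rate $1-1/\sqrt K$, so one might expect the same rate for the program itself. We prove instead that $(1-1/K)^T$ is the exact minimax relative residual after $T$ rounds. When each Hessian is only known to vary by at most a factor $K$, the exact value is $(1-1/K^2)^T$. It is attained by the subproblem of [12] with all weights equal to $1/K$ and a constant step size (Theorem 4.1).

Second, we consider convex polynomials of fixed even degree $p\ge4$, each nonlinear in at most $r$ directions, and functions whose Hessians are comparable to matrix polynomials. We replace each function by logarithmically many quadratic cuts built from Gaussian averages of its Hessian. The resulting method needs $O(r^\gamma)$ subproblems per digit of accuracy, where
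$$\gamma:=\frac{p-2}{2p-2}<\frac12 .$$
This bound does not involve the coefficients or the number of constraints (Theorem 3.1). For dense polynomials in $n$ variables over a ball, the total arithmetic cost is that of $n^\gamma$ passes over the coefficients, up to logarithmic factors (Corollary 3.1).

Third, the exponent $\gamma$ cannot be lowered by any method that tolerates a fixed, arbitrarily small relative perturbation of the polynomial Hessians (Theorem 4.2). All our lower bounds use polynomially many variables and constraints. They make no assertion about programs with a bounded number of constraints.

SQCQP methods go back to Panin [22], and their convergence was studied further by Anitescu [3] and Solodov [24]. The moving balls method of Auslender, Shefi and Teboulle [4] is a first-order relative. Doikov and Nesterov [8] obtained linear rates governed by the individual condition numbers of the functions in a common norm. Lemma 2.1 below is their contraction argument, which is also the principle of iterative refinement [1]. The rate $1-1/K^2$ for a single function is due to Karimireddy, Stich and Jaggi [17]. What is new in our first result is therefore the matching lower bound. It contrasts with Nesterov's accelerated method for minimax problems, in which all functions share one norm [21, §2.3].

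Acceleration is known to fail in several non-Euclidean geometries [10, 13, 14]. In our examples each function has a Euclidean geometry, and all linear structure is given to the method for free. Hiding random directions from an oracle is a standard device [19, 25]. The network of hashed constraints in Section 4 appears to be new.

For convex polynomials, Ahmadi, Chaudhry and Zhang [2] showed that a weighted Taylor cut is globally valid. Slot, Steurer and Wiedmer [23] used this fact and the ellipsoid method to minimize convex polynomials over polyhedra in polynomial time. The best general cutting plane methods use on the order of $n$ evaluations per digit [20]. Sublinear iteration bounds are known for structured objectives, such as those of $\ell_p$ regression [1, 16] and certain quartics [6, 9]. We know of no such bound for general convex polynomial constraints. Our averaged Hessians are modeled on Lewis weights [18], their multiscale version [15], and the $\ell$-position of a convex body [11].

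We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\preceq$ for the semidefinite order, and $\mathbb E$ for expectation. Logarithms are natural, and arithmetic is over the reals.

## 2 Algorithm Description

We consider the problem
$$
\begin{array}{ll}\text{minimize}& c_0(x)\\ \text{subject to}& c_i(x)\le0,\quad i=1,\dots,m,\qquad x\in X,\end{array}\tag{2.1}
$$
where $c_0,\dots,c_m:\Re^n\to\Re$ are convex and of class $C^2$. Their gradients and Hessians are denoted by $g_i$ and $G_i$.

**Assumption 1** *The set $X$ is compact and is described by finitely many linear and convex quadratic inequalities. Problem (2.1) is feasible.*

Let $x^*$ be an optimal solution. The *residual* of $x\in X$ is
$$\Delta(x):=\max\{c_0(x)-c_0(x^*),\,c_1(x),\dots,c_m(x)\}\ \ge0 .$$

**Assumption 2** *For a known $K\ge1$, one of the following conditions holds for all $i=0,\dots,m$.*

(A) *There is a known matrix $Q_i\succeq O$ with $Q_i\preceq G_i(x)\preceq KQ_i$ for all $x\in\Re^n$.*

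(B) *$G_i(y)\preceq KG_i(x)$ for all $x,y\in\Re^n$.*

(C) *There is a matrix polynomial $P_i$ of degree at most $p-2$ with $O\preceq P_i(x)\preceq G_i(x)\preceq KP_i(x)$ for all $x\in\Re^n$. Moreover, the ranges of the matrices $G_i(x)$ lie in a subspace $U_i$ of dimension at most $r$. The even integer $p\ge4$ and the integer $r\ge1$ are known, but $P_i$ and $U_i$ need not be.*

Every convex polynomial of degree at most $p$ satisfies (C) with $K=1$ and $r=n$.

Let $D_i(x,d):=c_i(x+d)-c_i(x)-g_i(x)^Td$, and let $\kappa\ge1$ and $\eta\ge0$. A *$(\kappa,\eta)$-model* of $c_i$ at $x\in X$ is a maximum $\ell_i$ of finitely many convex quadratic functions such that
$$
\ell_i(d)\le D_i(x,d)\quad\text{and}\quad \kappa D_i(x,d/\kappa)\le\ell_i(d)+\eta\qquad\text{whenever }x+d\in X.\tag{2.2}
$$
The first inequality says that the cuts are valid. The second says that they bound the function from above after a step of size $1/\kappa$. By Taylor's formula, (2.2) holds with $\eta=0$ for
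$$
\ell_i(d)=\tfrac12d^TQ_id,\ \ \kappa=K\ \text{ in case (A)};\qquad
\ell_i(d)=\tfrac1{2K}d^TG_i(x)d,\ \ \kappa=K^2\ \text{ in case (B)}.\tag{2.3}
$$
Models for case (C) are constructed in Section 3. The subproblem at $x$ is
$$
\begin{array}{ll}\text{minimize}& c_0(x)+g_0(x)^Td+\ell_0(d)\\ \text{subject to}& c_i(x)+g_i(x)^Td+\ell_i(d)\le0,\quad i=1,\dots,m,\qquad x+d\in X.\end{array}\tag{2.4}
$$
With one extra variable for the objective, this is a convex quadratically constrained quadratic program. In case (B) it is the subproblem of [12], restricted to $X$, with weights $\alpha_i=1/K$ and objective matrix $G_0(x)/K$.

**Lemma 2.1** *Let $x\in X$, and let $\ell_0,\dots,\ell_m$ be $(\kappa,\eta)$-models at $x$. Then (2.4) has an optimal solution. Every optimal solution $d$ satisfies $x+d/\kappa\in X$ and*
$$\Delta(x+d/\kappa)\le(1-1/\kappa)\Delta(x)+\eta/\kappa .$$

**Proof.** By the first inequality in (2.2), the vector $x^*-x$ is feasible for (2.4), with objective value at most $c_0(x^*)$. An optimal $d$ exists by compactness, and $x+d/\kappa\in X$ by convexity. The second inequality in (2.2) gives
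$$c_i(x+d/\kappa)\le\Big(1-\frac1\kappa\Big)c_i(x)+\frac1\kappa\big(c_i(x)+g_i(x)^Td+\ell_i(d)\big)+\frac\eta\kappa .$$
The expression in the last parentheses is at most $0$ for $i\ge1$ and at most $c_0(x^*)$ for $i=0$. □

**SQCQP Method**

**Step 0:** Choose any $x^0\in X$. Take $\kappa$ and $\eta$ as in (2.3) or Lemma 3.4. Set $k=0$.

**Step 1:** Construct $(\kappa,\eta)$-models of $c_0,\dots,c_m$ at $x^k$, and find an optimal solution $d^k$ of (2.4).

**Step 2:** Set $x^{k+1}:=x^k+d^k/\kappa$, replace $k$ by $k+1$, and return to Step 1.

## 3 Global Linear Convergence

The work in this section is to construct models in case (C). We fix $x\in X$ and one function $c_i$, drop the index $i$, and write $D(d):=D_i(x,d)$. The letter $C$ and the constants in $O(\cdot)$ depend only on $p$ and $K$, and $C$ may change from line to line.

Part (a) of the first lemma is the validity of a weighted Taylor cut, proved for polynomials in [2].

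**Lemma 3.1** *For all $d,y\in\Re^n$ and $s\in\Re$:*

(a) $d^TG(x)d\le C\,D(d)$;

(b) $D(sd)\le C\max\{s^2,s^p\}D(d)$;

(c) $d^TG(x+y)d\le C\,(D(d)+D(y))$.

**Proof.** The integral $\int_0^1(1-s)|\pi(s)|\,ds$ is a norm on the univariate polynomials $\pi$ of degree at most $p-2$. Hence it bounds their coefficients up to a constant. Taking $\pi(s)=d^TP(x+sd)d$ and using Taylor's formula, we obtain
$$d^TG(x+sd)d\le C\max\{1,s^{p-2}\}D(d).$$
Setting $s=0$ gives (a), and integrating twice gives (b). This argument is valid at every base point in $\Re^n$.

Now apply (a) at $x+y$ in the directions $d$ and $-d$, and add. By convexity and $D\ge0$,
$$d^TG(x+y)d\le C\big(D(y+d)+D(y-d)-2D(y)\big)\le C\big(D(2y)+\tfrac12D(2d)+\tfrac12D(-2d)\big).$$
Part (c) now follows from (b). □

For $\Sigma\succ O$, let $\xi$ be a centered Gaussian vector with covariance $\Sigma$. Let $s$ be uniform on $[0,1]$ and independent of $\xi$. Define
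$$\phi(\Sigma):=\mathbb E\,D(s\xi),\qquad H(\Sigma):=\mathbb E\big[s^2G(x+s\xi)\big].$$
The function $D$ and its first two derivatives grow at most polynomially. Thus Gaussian integration by parts applies, and the derivative of $\phi$ at $\Sigma$ in a symmetric direction $Z$ is $\frac12\operatorname{tr}(ZH(\Sigma))$.

**Lemma 3.2** *There is a constant $C_0\ge1$, depending only on $p$ and $K$, for which the following hold.*

(a) $\phi(\Sigma)\le\operatorname{tr}(\Sigma H(\Sigma))$, *and* $\phi(t\Sigma)\le t^{C_0}\phi(\Sigma)$ *for* $t\ge1$.

(b) *If* $d^T\Sigma^{-1}d\le1$, *then* $D(d)\le C_0\,d^TH(\Sigma)d$.

(c) $d^TH(\Sigma)d\le C_0\big(\rho^{p-2}D(d)+\rho^{-2}\phi(\Sigma)\big)$ *for all $d$ and all $\rho\ge1$.*

(d) *If* $O\prec\Sigma'\preceq\Sigma$, *then* $\phi(\Sigma)-\phi(\Sigma')\ge C_0^{-1}\operatorname{tr}\big((\Sigma-\Sigma')H(\Sigma)\big)$.

**Proof.** (a) Integration by parts gives $\operatorname{tr}(\Sigma H(\Sigma))=\mathbb E[y^T\nabla D(y)]$, where $y=s\xi$. By convexity and Lemma 3.1(b),
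$$D(y)\le y^T\nabla D(y)\le D(2y)\le C\,D(y).$$
This proves the first inequality. It also gives $t\frac{d}{dt}\phi(t\Sigma)\le C\phi(t\Sigma)$, which implies the second.

(b) We may assume $d\neq0$. Let $\bar d$ be the positive multiple of $d$ with $\bar d^T\Sigma^{-1}\bar d=1$. Write $\xi=\xi_1\bar d+\xi'$, where $\xi_1:=\bar d^T\Sigma^{-1}\xi$ is standard normal and independent of $\xi'$. Then
$$\pi(a,b):=\mathbb E\big[d^TP(x+a\bar d+b\xi')d\big]$$
is a nonnegative polynomial of degree at most $p-2$ in two variables. The pair $(s\xi_1,s)$ has a positive density on $\Re\times(0,1)$. Hence $\mathbb E[s^2|\pi(s\xi_1,s)|]$ is a norm on the bivariate polynomials of this degree, and this norm does not depend on $n$ or $\Sigma$. For $|a|\le1$ it follows that
$$d^TG(x+a\bar d)d\le K\pi(a,0)\le C\,\mathbb E\big[s^2\pi(s\xi_1,s)\big]\le C\,d^TH(\Sigma)d .$$
The points $x+a\bar d$ with $|a|\le1$ cover the segment from $x$ to $x+d$, so Taylor's formula gives (b).

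(c) Apply Lemma 3.1(c) to $\rho d$ and $y=s\xi$. Multiply by $s^2\le1$, take expectations, and use Lemma 3.1(b).

(d) For $t\in[0,1]$, let $\xi^t$ be a centered Gaussian vector with covariance $\Sigma^t:=\Sigma-t(\Sigma-\Sigma')$, and put
$$\pi(t):=\operatorname{tr}\big((\Sigma-\Sigma')\,\mathbb E[s^2P(x+s\xi^t)]\big).$$
Gaussian moments are polynomials in the covariance. Thus $\pi$ is a polynomial of degree at most $p/2-1$, and it is nonnegative on $[0,1]$. Since $-\frac d{dt}\phi(\Sigma^t)\ge\frac12\pi(t)$, we have
$$\phi(\Sigma)-\phi(\Sigma')\ge\frac12\int_0^1\pi(t)\,dt\ge\frac{\pi(0)}C\ge\frac{\operatorname{tr}((\Sigma-\Sigma')H(\Sigma))}{CK}.\qquad\square$$

We do not know how large $D(x^*-x)$ is, and its size differs from one constraint to another. We therefore build one cut for every scale.

Choose $R>0$ at least as large as the diameter of $X$. Choose $\Lambda>0$ such that $G_i\preceq\Lambda I$, for every $i$, at all points within distance $R$ of $X$. Put $V:=\Lambda R^2$. This number will affect the number of cuts but not the rate. Let
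$$b:=\frac1{4C_0},\qquad \mu:=(1+b/2)^{1/(2C_0)}\in(1,2).$$
Starting from $S_0:=\Lambda I$ and some $\tau_0\in(0,V/r]$, define
$$
\tau_j:=\mu^j\tau_0,\qquad\Sigma_j:=\tau_jS_j^{-1},\qquad S_{j+1}:=(S_j+H_j)/\mu,\tag{3.1}
$$
where $H_j$ is any symmetric matrix with
$$\tfrac12H(\Sigma_j)\preceq H_j\preceq2H(\Sigma_j).\tag{3.2}$$
The next lemma shows that this recursion keeps each Gaussian at the intended scale.

**Lemma 3.3** *We have $\phi(\Sigma_j)\le Cr\tau_j$ for all $j\ge0$.*

**Proof.** Put $\phi_j:=\phi(\Sigma_j)/\tau_j$, and let $y_U$ denote the orthogonal projection of $y$ onto $U$. The gradient of $D$ takes values in $U$, so $D(y)=D(y_U)$. The choice of $\Lambda$ and Lemma 3.1(b) give
$$D(y)\le CV\big(\|y_U\|^2/R^2+\|y_U\|^p/R^p\big).$$
For the covariance $\Sigma_0$ we have $\mathbb E\|\xi_U\|^2/R^2\le r\tau_0/V\le1$ and $\mathbb E\|\xi_U\|^p\le C(\mathbb E\|\xi_U\|^2)^{p/2}$. Hence $\phi_0\le Cr$.

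Next let $Z:=S_j^{-1/2}H_jS_j^{-1/2}$ and $\Sigma':=\tau_j(S_j+H_j)^{-1}$. The matrix $Z$ is positive semidefinite and has rank at most $r$. Also $\operatorname{tr}Z\ge\phi_j/2$, by (3.2) and Lemma 3.2(a). Using (3.2) again, and the inequality $t^2/(1+t)\ge t-1$ for each nonzero eigenvalue $t$ of $Z$, we get
$$\operatorname{tr}\big((\Sigma_j-\Sigma')H(\Sigma_j)\big)\ge\frac{\tau_j}2\operatorname{tr}\big(Z^2(I+Z)^{-1}\big)\ge\frac{\tau_j}2\Big(\frac{\phi_j}2-r\Big).$$
Lemma 3.2(d) therefore yields $\phi(\Sigma')/\tau_j\le(1-b)\phi_j+2br$. Since $\Sigma_{j+1}=\mu^2\Sigma'$, Lemma 3.2(a) gives
$$\phi_{j+1}\le(1+b/2)\big((1-b)\phi_j+2br\big)\le(1-b/2)\phi_j+4br .$$
By induction, $\phi_j\le\max\{\phi_0,8r\}$. □

**Lemma 3.4** *Let $\kappa:=C_1r^\gamma$, where $C_1\ge1$ is a sufficiently large constant depending only on $p$ and $K$. Given $\eta\in(0,V]$, put $\bar\eta:=\eta/\kappa$ and run (3.1) with $\tau_0:=\bar\eta^2/(rV)$. Let $M_j:=16C_0S_{j+1}$ and $\mathcal J:=\{j\mid\bar\eta\le\tau_j\le2V\}$. Then*
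$$\ell(d):=\max\Big\{0,\ \max_{j\in\mathcal J}\Big(\frac{d^TM_jd}\kappa-\kappa\tau_j\Big)\Big\}$$
*is a $(\kappa,\eta)$-model at $x$. Its construction takes $O(L)$ steps of (3.1), where $L:=\log(3rV/\eta)$.*

**Proof.** Let $x+d\in X$ and $j\in\mathcal J$. Unrolling (3.1) gives
$$S_{j+1}=\mu^{-j-1}\Lambda I+\sum_{l=0}^j\mu^{l-j-1}H_l .$$
For the first term, $\mu^{-j}\Lambda\|d\|^2\le\tau_0V/\tau_j\le\bar\eta^2/\tau_j\le\tau_j$. For the others, use (3.2), Lemma 3.3 and Lemma 3.2(c) with $\rho:=r^{1/(2p-2)}$. Since $\rho^{p-2}=r^\gamma$ and $r\rho^{-2}=r^{2\gamma}$, summing the geometric series gives
$$d^TM_jd\le C\big(r^\gamma D(d)+r^{2\gamma}\tau_j\big).$$
Here $C$ does not depend on $C_1$. If $C_1\ge C$, the right-hand side is at most $\kappa D(d)+\kappa^2\tau_j$. Hence $\ell(d)\le D(d)$.

For the second inequality in (2.2), put $d':=d/\kappa$ and $z:=\max\{\ell(d)/\kappa,\bar\eta\}$. Since $\ell(d)\le D(d)\le V$, we have $\tau_0\le\bar\eta\le z\le V$. So there is a $j\in\mathcal J$ with $z\le\tau_j\le2z$. The definition of $\ell$ gives $d'^TM_jd'\le z+\tau_j\le2\tau_j$, and thus
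$$d'^T(S_j+H_j)d'\le\frac{\tau_j}{4C_0}.$$
In particular, $d'^T\Sigma_j^{-1}d'\le1$. Lemma 3.2(b) and (3.2) now give
$$D(d')\le2C_0\,d'^TH_jd'\le\tau_j/2\le z\le(\ell(d)+\eta)/\kappa .$$
Finally, the largest index in $\mathcal J$ is at most $\log(2V/\tau_0)/\log\mu=O(L)$. □

**Theorem 3.1** *Under Assumptions 1 and 2, every subproblem of the SQCQP method has an optimal solution, and*
$$\Delta(x^k)\le(1-1/\kappa)^k\Delta(x^0)+\eta\qquad\text{for all }k .$$
*In case (A), $\kappa=K$ and $\eta=0$. In case (B), $\kappa=K^2$ and $\eta=0$. In case (C), $\kappa=C_1r^\gamma$, the tolerance $\eta\in(0,V]$ is arbitrary, and each function contributes $O(L)$ quadratic cuts to each subproblem.*

**Proof.** The models exist by (2.3) and Lemma 3.4. Apply Lemma 2.1 repeatedly. □

It remains to account for the cost of (3.2).

**Corollary 3.1** *Suppose that Assumptions 1 and 2(C) hold, and let $\eta\in(0,V]$.*

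(a) *Let $\zeta\in(0,\frac12]$. With probability at least $1-\zeta$, the first $k$ iterations can be carried out in $O(kL)$ rounds. In each round, each function and its first two derivatives are evaluated at $O(r^2\log((m+1)kL/\zeta))$ points.*

(b) *Suppose that $X$ is a ball and that the $c_i$ are convex polynomials of degree at most $p$, given by their coefficients. Take $r=n$, and take $V$ so large that also $|c_i|\le V$ on $X$. Then a point $x\in X$ with $\Delta(x)\le3\eta$ can be computed deterministically in $O((m+1)n^{p+\gamma}L^3)$ arithmetic operations, including the solution of the subproblems.*

**Proof.** (a) Write $H:=H(\Sigma)$. Almost surely the range of $G(x+s\xi)$ lies in the range of $H$, so we work on that subspace, whose dimension is at most $r$. The matrix $Y:=s^2H^{-1/2}G(x+s\xi)H^{-1/2}$ is positive semidefinite and has mean $I$. Its trace is within a factor $K$ of a nonnegative polynomial in $(s,\xi)$ of degree at most $2p$.

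Under a log-concave probability measure, the $L^2$ norm of a polynomial is at most its $L^1$ norm times a constant depending only on the degree [7]. Hence $\mathbb E\operatorname{tr}(Y^2)\le\mathbb E(\operatorname{tr}Y)^2\le Cr^2$. By Chebyshev's inequality, the mean of $O(r^2)$ samples of $s^2G(x+s\xi)$ lies between $0.9H$ and $1.1H$ with probability at least $0.9$.

Form $O(\log(1/\zeta'))$ independent means. With probability at least $1-\zeta'$, more than half of them lie in this interval. Select a mean that is within a factor $11/9$, in the semidefinite order, of more than half of the means. On this event such a mean exists, and every such mean satisfies (3.2). Take a union bound over the $O((m+1)kL)$ matrices needed. The recursions for the different functions run in parallel.

(b) Let $\mathcal L:=\sum_{a,a'}\Sigma_{aa'}\partial_a\partial_{a'}$. For a polynomial $c$, we have the finite sum
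$$H(\Sigma)=\sum_{l\ge0}\frac{\nabla^2(\mathcal L^lc)(x)}{2^l\,l!\,(2l+3)}.$$
So a step of (3.1) with $H_j=H(\Sigma_j)$ costs $O(n^p)$ operations.

The objective and constraint functions of (2.4) lie between $c_i(x+d)-V$ and $c_i(x+d)$, so they vary by at most $3V$ on the ball. The ellipsoid method [20] therefore finds a point of the ball with objective error and constraint violations at most $\eta$ in $O(n^2L)$ steps. Each step costs $O((m+1)n^2L)$ operations. For such a point, the proof of Lemma 2.1 holds with $2\eta$ in place of $\eta$. Since $\Delta(x^0)\le2V$, it suffices to perform $O(n^\gamma L)$ iterations. As $p\ge4$, each costs $O((m+1)n^pL^2)$ operations. □

## 4 Optimality of the Rates

We now bound the performance of arbitrary methods. A *$(T,N)$-method* is given $X$, $x^0$ and all the known data in Assumption 2, and in case (C) also $\Lambda$ and $R$. It works in $T$ rounds. In each round it chooses, separately for each $i$, up to $N$ points of $\Re^n$. It then receives the value and all derivatives of $c_i$ at those points. At the end it returns a point $\hat x\in X$. It may be randomized, and its computations are free. In cases (A) and (B), $T$ iterations of the SQCQP method form a $(T,1)$-method.

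The hard problems ask for a unit flow through a layered network that contains a hidden path. Flow can follow the path, but it can leave the path only at a limited rate in each layer. A round of evaluations reveals only one more node of the path. We begin with the functions that hide the nodes.

Fix $K>1$, and put $p=2$ in cases (A) and (B). Fix an even $C^\infty$ function $\omega$ that vanishes on $[-1,1]$ and has the following properties.

- If $p=2$, then $0\le\omega''\le2$, and $\omega''(u)=2$ for $|u|\ge2$. Thus $0\le\omega(u)\le u^2$, and $\omega(u)\ge(|u|-2)^2$ for $|u|\ge2$.
- If $p\ge4$, then $0\le\omega(u)\le u^p$, and $\omega(u)=u^p$ for $|u|\ge2$.

For $\delta\in(0,\frac12]$, $\beta>-1$ and a unit vector $e$, define $\Psi_{e,\beta}(0):=0$ and
$$\Psi_{e,\beta}(w):=\|w\|^p\big(1+\beta\delta^p\omega(u)\big),\qquad u:=\frac{e^Tw}{\delta\|w\|},\quad w\ne0 .$$
Then $0\le\Psi_{e,\beta}(w)\le\max\{1,1+\beta\}\|w\|^p$. With $\lambda(\beta):=1+\beta\delta^p\omega(1/\delta)$, we also have
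$$
\Psi_{e,\beta}(w)=\|w\|^p\ \text{ if }|e^Tw|\le\delta\|w\|,\qquad\quad\Psi_{e,\beta}(se)=\lambda(\beta)s^p\ \text{ if }s\ge0.\tag{4.1}
$$

**Lemma 4.1** *There is a constant $C_2\ge1$, depending only on $p$, such that the following hold for all $w\ne0$.*

(a) *If $p=2$, then $\|\nabla^2\Psi_{e,\beta}(w)-2I-\beta\omega''(u)ee^T\|\le2C_2|\beta|\delta$.*

(b) *If $p\ge4$ and $\Pi(w):=\|w\|^p+\beta(e^Tw)^p$, then $\|\nabla^2\Psi_{e,\beta}(w)-\nabla^2\Pi(w)\|\le C_2|\beta|\delta^{p-2}\|w\|^{p-2}$.*

**Proof.** (a) We have $\Psi_{e,\beta}(w)=\|w\|^2+\beta h(e^Tw,\|w\|)$, where $h(t,\rho):=\delta^2\rho^2\omega(t/(\delta\rho))$. Differentiation gives
$$h_{tt}=\omega'',\quad h_{t\rho}=\delta(\omega'-u\omega''),\quad h_\rho/\rho=\delta^2(2\omega-u\omega'),\quad h_{\rho\rho}=\delta^2(2\omega-2u\omega'+u^2\omega'').$$
For $u\ge2$ we can write $\omega(u)=u^2+a_1u+a_0$, and the three expressions in parentheses equal $a_1$, $a_1u+2a_0$ and $2a_0$. The range $u\le-2$ is symmetric, and the expressions are bounded on $[-2,2]$. Since $|u|\le1/\delta$, the quantities $h_{t\rho}$, $h_\rho/\rho$ and $h_{\rho\rho}$ are all $O(\delta)$. The chain rule gives (a).

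(b) The difference $\Psi_{e,\beta}-\Pi$ equals $\beta\delta^p\|w\|^p(\omega(u)-u^p)$. The function $\omega(u)-u^p$ is smooth and has compact support. On the unit sphere, the first and second derivatives of $u$ with respect to $w$ are $O(1/\delta)$. This proves (b) on the sphere, and homogeneity gives the general case. □

We use two values $\beta^-\le0<\beta^+$ of the parameter:

| Case | $\beta^-$ | $\beta^+$ |
|---|---|---|
| (A) | $0$ | $(K-1)/(1+2C_2K\delta)$ |
| (B) | $\min\{0,\ 1/K+2C_2\delta-1\}$ | $(K-1)/(1+2C_2K\delta)$ |
| (C) | $0$ | $\delta^{2-p}(K-1)/(C_2(K+1))$ |

Lemma 4.1 has the following consequences for these values.

- If $p=2$ and $\beta\in\{0,\beta^+\}$, the eigenvalues of $\frac12\nabla^2\Psi_{e,\beta}$ lie in $[1-C_2\beta^+\delta,\ 1+\beta^++C_2\beta^+\delta]$. The endpoints are positive and their ratio is at most $K$.
- If $p=2$ and $\beta=\beta^-<0$, these eigenvalues lie in $[1/K+C_2\delta,\ 1+C_2\delta]$. The ratio of the endpoints is again at most $K$.
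- If $p\ge4$ and $\beta\in\{0,\beta^+\}$, then $\nabla^2\Pi\succeq\|w\|^{p-2}I$, and hence $\frac2{K+1}\nabla^2\Pi\preceq\nabla^2\Psi_{e,\beta}\preceq\frac{2K}{K+1}\nabla^2\Pi$.

In particular, the functions $\Psi_{e,\beta^\pm}$ are convex. On the ball of radius $3$ they take values in $[0,\Gamma]$, where $\Gamma:=3^p(1+\beta^+)$. Hence they are $\Gamma$-Lipschitz on the ball of radius $2$. Put $\lambda^\pm:=\lambda(\beta^\pm)$, so that $0<\lambda^-\le1\le\lambda^+$, and define
$$\hat\kappa:=(\lambda^+/\lambda^-)^{1/(p-1)},\qquad\theta_k:=(1-1/\hat\kappa)^k .$$

Fix integers $T,N\ge1$ and a number $\zeta\in(0,1)$. Let $q$ be the smallest prime such that
$$q\ge\max\{100,\ 1/\delta,\ T^2N,\ 39\Gamma(2T/\zeta)^p\}.\tag{4.2}$$
By Bertrand's postulate, $q$ is at most three times the right-hand side. Let $\mathcal W$ be the set of the $q^{16}$ polynomials of degree at most $15$ over the field $\mathbb F_q$. Its elements will be the nodes of each layer. Two distinct nodes agree at no more than $15$ points of $\mathbb F_q$. Put $r_0:=\lceil56\delta^{-2}\log q\rceil$.

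**Lemma 4.2** *There are unit vectors $e_a\in\Re^{r_0}$, $a\in\mathcal W$, such that for every $y\in\Re^{r_0}$ the fraction of nodes $a$ with $|e_a^Ty|>\delta\|y\|$ is at most $2q^{-6}$.*

**Proof.** Choose the $e_a$ independently and uniformly on the sphere. For a fixed unit vector $y$, the probability that $|e_a^Ty|>\delta/2$ is at most $2\exp(-r_0\delta^2/8)\le q^{-6}$; see [5]. By Hoeffding's inequality, the fraction of such $a$ exceeds $2q^{-6}$ with probability at most $\exp(-2q^4)$.

The sphere has a $(\delta/2)$-net with at most $(1+4/\delta)^{r_0}$ points. By (4.2), this number is less than $\exp(2q^4)$. So some choice of the $e_a$ satisfies the bound at every point of the net, and this choice has the stated property. □

We now define the hard problems. The variables are flows $x_{kab}$, where $k=1,\dots,T$ and $a,b\in\mathcal W$. The set $X$ is the polytope given by
$$x\ge0,\qquad\sum_{a,b}x_{1ab}\le1,\qquad\sum_ax_{kab}=\sum_ax_{k+1,b,a}\quad(k<T,\ b\in\mathcal W).$$
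Each layer thus carries total flow at most $1$. The initial point is $x^0=0$. A problem is specified by a path $\sigma=(\sigma_0,\dots,\sigma_T)\in\mathcal W^{T+1}$, and its objective is
$$c_0(x):=1-\sum_bx_{1,\sigma_0,b}.$$
There is one constraint for each $i=(k,z,u,v)\in\{1,\dots,T\}\times\mathbb F_q^3$. Let $\mathcal E_i:=\{(a,b)\mid a(z)=u,\ b(z)\ne v\}$, and put
$$t_i(x):=\sum_{(a,b)\in\mathcal E_i}x_{kab},\qquad y_i(x):=\sum_{(a,b)\in\mathcal E_i}x_{kab}\,e_a,\qquad w_i(x):=\big(y_i(x),\,1/q\big).$$
We identify $e_a$ with $(e_a,0)\in\Re^{r_0+1}$. With $\nu:=4\Gamma/q$, the constraint function is
$$
c_i(x):=\frac1\nu\Big(\Psi_{e,\beta}(w_i(x))-\lambda^-\theta_{k-1}^{p-1}t_i(x)\Big)-1,\qquad e:=e_{\sigma_{k-1}},\quad\beta:=\begin{cases}\beta^+&\text{if }v=\sigma_k(z),\\ \beta^-&\text{otherwise.}\end{cases}\tag{4.3}
$$
Thus $m=Tq^3$ and $n=Tq^{32}$. The functions are $C^\infty$ on $\Re^n$ because $w_i$ never vanishes.

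Let $A_i$ be the linear part of $w_i$. It has rank at most $r_0$ and does not depend on $\sigma$, and $G_i=A_i^T\nabla^2\Psi_{e,\beta}A_i/\nu$. The consequences of Lemma 4.1 listed above therefore give the required case of Assumption 2. In case (A) we take $Q_0=O$ and $Q_i=2(1-C_2\beta^+\delta)A_i^TA_i/\nu$. In case (C), any $r\ge r_0$ is admissible, and $\Lambda$ and $R$ can be taken to be $q^{O(1)}$. None of the data given to the method depend on $\sigma$.

**Lemma 4.3** *For every $\sigma$, the optimal value is $0$, we have $c_i(0)<0$ for all $i\ge1$, and $\Delta(0)=1$.*

**Proof.** We have $c_0\ge0$ on $X$ and $c_0(0)=1$. Also $\Psi_{e,\beta}(w_i(0))=q^{-p}<\nu$. It remains to find a feasible $x$ with $c_0(x)=0$. Let the flow in layer $k$ consist of three parts:

1. mass $\theta_k$ on the edge $(\sigma_{k-1},\sigma_k)$;
2. mass $\theta_{k-1}-\theta_k=\theta_{k-1}/\hat\kappa$, spread uniformly over the edges leaving $\sigma_{k-1}$;
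3. mass $1-\theta_{k-1}$, spread uniformly over all edges.

The flow arriving from layer $k$ has mass $\theta_k$ at $\sigma_k$, plus mass $1-\theta_k$ spread uniformly over the nodes. The flow departing in layer $k+1$ has the same distribution. Hence $x\in X$. Since $\theta_0=1$, we also have $c_0(x)=0$.

For $i=(k,z,u,v)$, define
$$s:=\begin{cases}0&\text{if }u\ne\sigma_{k-1}(z),\\ \theta_{k-1}/\hat\kappa&\text{if }u=\sigma_{k-1}(z),\ v=\sigma_k(z),\\ \theta_{k-1}&\text{if }u=\sigma_{k-1}(z),\ v\ne\sigma_k(z).\end{cases}$$
The value at $z$ of a uniformly chosen node is uniform in $\mathbb F_q$. So the third part puts mass at most $1/q$ on $\mathcal E_i$. If $u=\sigma_{k-1}(z)$, the second part puts the fraction $1-1/q$ of its mass there. It follows that $|t_i(x)-s|\le1/q$ and $\|w_i(x)-se\|\le3/q$.

In each of the three cases, (4.1) gives $\Psi_{e,\beta}(se)=\lambda^-\theta_{k-1}^{p-1}s$. The difference in parentheses in (4.3) is therefore at most $(3\Gamma+1)/q\le\nu$. Thus $c_i(x)\le0$. □

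The next lemma shows that a nearly feasible flow cannot leave the path much faster than the flow just constructed.

**Lemma 4.4** *If $x\in X$ and $c_i(x)\le1$ for all $i\ge1$, then*
$$c_0(x)\ge\theta_T-\zeta/2-x_{T,\sigma_{T-1},\sigma_T}.$$

**Proof.** Fix $k$. Let $\mathcal E:=\{(\sigma_{k-1},b)\mid b\ne\sigma_k\}$, and let $s_k$ be the flow on $\mathcal E$ in layer $k$. For $z\in\mathbb F_q$, put $i(z):=(k,z,\sigma_{k-1}(z),\sigma_k(z))$.

An edge $(a,b)$ can lie in the symmetric difference of $\mathcal E$ and $\mathcal E_{i(z)}$ in only two ways. Either $a\ne\sigma_{k-1}$ and $a(z)=\sigma_{k-1}(z)$, or else $(a,b)\in\mathcal E$ and $b(z)=\sigma_k(z)$. For a given edge, this happens for at most $15$ values of $z$. Averaging over $z$, we find an index $i=i(z)$ for which the symmetric difference carries flow at most $15/q$. For this index,
$$|t_i(x)-s_k|\le15/q,\qquad\|w_i(x)-s_ke\|\le16/q .$$
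Constraint $i$ uses $\beta^+$. Hence $c_i(x)\le1$ and (4.1) imply
$$\lambda^+s_k^p-\lambda^-\theta_{k-1}^{p-1}s_k\le2\nu+31\Gamma/q=39\Gamma/q .$$
Put $\bar s_k:=\theta_{k-1}/\hat\kappa=\theta_{k-1}-\theta_k$. The left-hand side equals $\lambda^+s_k(s_k^{p-1}-\bar s_k^{p-1})$, which is at least $(s_k-\bar s_k)^p$ when $s_k\ge\bar s_k$. By (4.2), we conclude that $s_k\le\bar s_k+\zeta/(2T)$.

The flow leaving $\sigma_{k-1}$ in layer $k$ equals $s_k+x_{k,\sigma_{k-1},\sigma_k}$. For $k<T$, the last term is at most the flow leaving $\sigma_k$ in layer $k+1$. Therefore
$$1-c_0(x)\le\sum_{k=1}^Ts_k+x_{T,\sigma_{T-1},\sigma_T}\le1-\theta_T+\zeta/2+x_{T,\sigma_{T-1},\sigma_T}.\qquad\square$$

**Lemma 4.5** *For every $(T,N)$-method there is a path $\sigma$ for which $\Delta(\hat x)\ge\theta_T-\zeta$ with probability at least $1-\zeta$.*

**Proof.** Draw $\sigma$ uniformly at random. By averaging, it suffices to prove the probability bound over $\sigma$ for each fixed value of the method's random seed.

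Run the method against a modified oracle. In round $j$, this oracle answers correctly for $c_0$ and for the constraints in layers $k<j$. For layers $k\ge j$, it answers as if $\Psi_{e,\beta}$ in (4.3) were $\|\cdot\|^p$. Its answers up to round $j$ depend only on $\sigma_0,\dots,\sigma_{j-1}$. Hence the points chosen in round $j$ are independent of $\sigma_{j-1},\dots,\sigma_T$.

Consider a point $x$ chosen in round $j$ for a constraint $i$ in a layer $k\ge j$. Suppose that $|e_{\sigma_{k-1}}^Ty_i(x)|\le\delta\|y_i(x)\|$. Since $\|y_i(x)\|<\|w_i(x)\|$, (4.1) shows that the true and modified functions agree in a neighborhood of $x$. The answer is then correct. By independence and Lemma 4.2, the supposition fails with probability at most $2q^{-6}$.

There are at most $T\cdot Tq^3\cdot N\le q^4$ such queries. So, except with probability $2q^{-2}$, all answers are correct and the modified run coincides with the true run.

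The output of the modified run depends only on $\sigma_0,\dots,\sigma_{T-1}$. The expectation of $\hat x_{T,\sigma_{T-1},\sigma_T}$ is thus at most $q^{-16}$, and this coordinate exceeds $\zeta/2$ with probability at most $2q^{-16}/\zeta$. By (4.2), the two exceptional probabilities sum to at most $\zeta$. Outside these events, Lemma 4.4 shows that either $c_i(\hat x)>1$ for some $i\ge1$, or $c_0(\hat x)\ge\theta_T-\zeta$. In both cases $\Delta(\hat x)\ge\theta_T-\zeta$. □

We are now ready to prove that the SQCQP method is exactly optimal in cases (A) and (B).

**Theorem 4.1** *Let $K>1$, $T,N\ge1$ and $\zeta\in(0,1)$. Put $\kappa=K$ in case (A) and $\kappa=K^2$ in case (B). For every $(T,N)$-method, there is a problem satisfying Assumption 1 and the given case of Assumption 2 on which*
$$\Delta(\hat x)\ge\big((1-1/\kappa)^T-\zeta\big)\Delta(x^0)$$
*with probability at least $1-\zeta$. In this problem $\Delta(x^0)=1$, $c_i(x^0)<0$ for all $i\ge1$, and $m$ and $n$ are bounded by a fixed polynomial in $KTN/\zeta$. Consequently, when $m$ and $n$ are unrestricted,*
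$$\inf_{(T,N)\text{-methods}}\ \ \sup_{\text{problems with }\Delta(x^0)>0}\ \frac{\mathbb E\,\Delta(\hat x)}{\Delta(x^0)}=\Big(1-\frac1\kappa\Big)^T,$$
*and the SQCQP method attains the infimum.*

**Proof.** In this proof $C$ denotes absolute constants. Since $1-4\delta\le\delta^2\omega(1/\delta)\le1$, the choice of $\beta^+$ gives $K-CK^2\delta\le\lambda^+\le K$. As $\lambda^+\ge1$, it follows that $1/\lambda^+\le1/K+CK^2\delta$. In case (A) we have $\lambda^-=1$, and in case (B) we have $\lambda^-\le\min\{1,\,1/K+C\delta\}$. In both cases,
$$1/\hat\kappa=\lambda^-/\lambda^+\le1/\kappa+CK^2\delta,\qquad\text{and so}\qquad\theta_T\ge(1-1/\kappa)^T-CTK^2\delta .$$
Take $\delta:=\zeta/(2CTK^2)$ with $C\ge1$, and apply Lemmas 4.3 and 4.5 with $\zeta/2$ in place of $\zeta$. By (4.2), $q$ is polynomial in $KTN/\zeta$, and hence so are $m$ and $n$. The last assertion follows by letting $\zeta\to0$ and using Theorem 3.1. □

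Since the optimal value is $0$, the hard problems can also be read as minimax problems for $\max_{0\le i\le m}c_i$ over $X$. If all the $Q_i$ were one positive definite matrix, Nesterov's method would reduce this maximum by the factor $2(1-1/\sqrt K)^T$ [21, §2.3]. Thus acceleration is lost because different constraints measure curvature by different matrices.

The singularity of the $Q_i$ is inessential. We may add a sufficiently small positive multiple of $\|x\|^2-T$, which is nonpositive on $X$, to every function. This makes every $Q_i$ positive definite and changes the bounds by an arbitrarily small amount.

In case (C) the dimension $r_0$ must not exceed $r$. This limits how small $\delta$ can be, and it produces the exponent $\gamma$.

**Theorem 4.2** *Let $p\ge4$ be even and $K>1$. There are constants $C_3,C_4>0$, depending only on $p$ and $K$, with the following property. Let $r,N\ge1$ and $\varepsilon\in(0,\frac18]$ satisfy $\bar r:=r/\log(rN/\varepsilon)\ge C_3$, and let*
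$$1\le T\le\bar r^{\,\gamma}\log(1/\varepsilon)/C_4 .$$
*Then for every $(T,N)$-method there is a problem satisfying Assumptions 1 and 2(C) on which $\Delta(\hat x)>\varepsilon\Delta(x^0)$ with probability at least $1-\varepsilon$. In this problem $\Delta(x^0)=1$, $c_i(x^0)<0$ for all $i\ge1$, and $m$, $n$ and $V$ are at most $(rN/\varepsilon)^{O(1)}$.*

**Proof.** Take $\zeta:=\varepsilon$ and $\delta:=(C_5/\bar r)^{1/2}$, where $C_5\ge1$ is chosen below. We require $C_3\ge4C_5$ and $C_4\ge1$. Then $\delta\le\frac12$, $1/\delta\le\sqrt r$, $\beta^+\le r^{p/2}$ and $T\le r/\varepsilon$. By (4.2), $\log q\le C\log(rN/\varepsilon)$, where $C$ does not depend on $C_5$. Hence $r_0\le57Cr/C_5$, and we fix $C_5$ so that $r_0\le r$.

Since $\omega(1/\delta)=\delta^{-p}$, we have
$$\hat\kappa=(1+\beta^+)^{1/(p-1)}\ge\bar r^{\,\gamma}/C .$$
For large $C_3$ and $C_4$, this gives $\hat\kappa\ge2$ and $T\le\frac14\hat\kappa\log(1/\varepsilon)$. Thus $\theta_T\ge\exp(-2T/\hat\kappa)\ge\sqrt\varepsilon>2\varepsilon$. Lemmas 4.3 and 4.5 complete the proof. □

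To compare the two bounds, take $N=r^3$ and $\varepsilon\le\frac18$. Let $1/\varepsilon$ be at most a fixed power of $r$, and consider the problems in which $m$ and $V/\Delta(x^0)$ are at most a sufficiently large fixed power of $r$. Corollary 3.1(a) and Theorem 4.2 show that, for large $r$, the optimal number of rounds is $r^\gamma$ up to powers of $\log r$.

The condition $K>1$ cannot be dropped from Theorem 4.2. In this oracle model, an exact polynomial is determined by its derivatives at a single point.

## 5 Conclusion

We have shown that an SQCQP method with valid quadratic cuts and a constant step size is exactly minimax optimal on two classes of convex programs with unrestricted numbers of variables and constraints. With cuts built from averaged Hessians, the same method solves convex polynomial programs of fixed degree with $O(r^\gamma)$ subproblems per digit, where $\gamma<1/2$. This exponent is optimal among methods that tolerate a fixed relative perturbation of the Hessians. None of the upper bounds requires a Slater point or Lagrange multipliers.

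Two questions remain. Our hard problems have a large polynomial number of constraints, and we do not know how the optimal rate depends on $m$ when $m$ is small. We also do not know whether polylogarithmically many Hessian evaluations per round would suffice in Corollary 3.1(a).

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019.

[2] A.A. Ahmadi, A. Chaudhry and J. Zhang, *Higher-order Newton methods with polynomial work per iteration*, arXiv:2311.06374, 2023.

[3] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

[4] A. Auslender, R. Shefi and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 20 (2010), pp. 3232–3259.

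[5] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, S. Levy, ed., Cambridge University Press, 1997, pp. 1–58.

[6] B. Bullins, *Fast minimization of structured convex quartics*, arXiv:1812.10349, 2018.

[7] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[8] N. Doikov and Yu. Nesterov, *Optimization methods for fully composite problems*, arXiv:2103.12632, 2021.

[9] R.-A. Dragomir and Yu. Nesterov, *Convex quartic problems: homogenized gradient method and preconditioning*, arXiv:2306.17683, 2023.

[10] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Programming, 194 (2022), pp. 41–83.

[11] T. Figiel and N. Tomczak-Jaegermann, *Projections onto Hilbertian subspaces of Banach spaces*, Israel J. Math., 33 (1979), pp. 155–171.

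[12] M. Fukushima, Z.-Q. Luo and P. Tseng, *A sequential quadratically constrained quadratic programming method for differentiable convex minimization*, Technical Report 2001-011, 2001; SIAM J. Optim., 13 (2003), pp. 1098–1119.

[13] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[14] L. Hamilton and A. Moitra, *No-go theorem for acceleration in the hyperbolic plane*, arXiv:2101.05657, 2021.

[15] A. Jambulapati, J.R. Lee, Y.P. Liu and A. Sidford, *Sparsifying generalized linear models*, in Proc. ACM Symposium on Theory of Computing, 2024.

[16] A. Jambulapati, Y.P. Liu and A. Sidford, *Improved iteration complexities for overconstrained $p$-norm regression*, in Proc. ACM Symposium on Theory of Computing, 2022.

[17] S.P. Karimireddy, S.U. Stich and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413, 2018.

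[18] D.R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math., 63 (1978), pp. 207–212.

[19] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[20] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[21] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer Academic Publishers, Boston, MA, 2004.

[22] V.M. Panin, *A second-order method for the discrete min-max problem*, USSR Comput. Math. Math. Phys., 19 (1) (1979), pp. 90–100.

[23] L. Slot, D. Steurer and M. Wiedmer, *Hesse's redemption: efficient convex polynomial programming*, arXiv:2511.03440, 2025.

[24] M.V. Solodov, *On the sequential quadratically constrained quadratic programming methods*, Math. Oper. Res., 29 (2004), pp. 64–79.

[25] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, arXiv:1605.08003, 2016.
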